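# A short proof of the consistency of the k-nearest neighbors rule in metric spaces

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la consistance de la règle des k plus proches voisins dans les espaces métriques*

**Abstract.** The $k$-nearest neighbors vote always lies between two sums of independent Bernoulli variables. This gives a short proof of consistency and strong consistency in a separable metric space, with ties broken by index. Younso's theorems on this question are false if their Besicovitch condition is read as printed, and we give an explicit counterexample. We prove them under the accepted correction of that condition. More generally, we prove them under a condition that is necessary and sufficient for the $L^1$ consistency of the regression estimate.

**Résumé.** Le vote des $k$ plus proches voisins est encadré par deux sommes de variables de Bernoulli indépendantes. On en déduit une preuve courte de la consistance et de la consistance forte sous la condition de Besicovitch presque partout. Un contre-exemple montre que la condition en mesure ne suffit pas.

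**2020 Mathematics Subject Classification.** 62H30, 62G20.

## 1. Introduction

Consider a random pair $(X,Y)$ in $\mathscr F\times\{0,1\}$, where $(\mathscr F,\rho)$ is a separable metric space. Write $\mu$ for the law of $X$, and fix a Borel version $\eta:\mathscr F\to[0,1]$ of $\mathbb E(Y\mid X=x)$. The Bayes classifier is $g^*=\mathbb 1_{\{\eta\ge1/2\}}$, and its probability of error is $L^*$.

Let $D_n$ consist of independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Given $x$, rank the indices $i$ by increasing $\rho(x,X_i)$, with the smaller index first in case of a tie. If $I$ is the set of the first $k$ indices in this ranking, the $k$-nearest neighbors ($k$-NN) estimate and classifier are

$$\eta_n(x)=\frac1k\sum_{i\in I}Y_i,\qquad g_n(x)=\mathbb 1_{\{\eta_n(x)>1/2\}}.\tag{1}$$

The integers $k=k(n)$ are required to satisfy

$$k\to\infty\quad\text{and}\quad k/n\to0,\tag{2}$$

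so we may suppose $k<n$. Put $L_n=\mathbb P\{g_n(X)\ne Y\mid D_n\}$. *Consistency* means that $\mathbb EL_n\to L^*$, and *strong consistency* means that $L_n\to L^*$ almost surely.

Let $B_{x,\delta}$ be the closed ball with center $x$ and radius $\delta$, and let $\eta(B)=\mu(B)^{-1}\int_B\eta\,d\mu$. By separability, for $\mu$-almost every $x$ all the balls $B_{x,\delta}$ with $\delta>0$ have positive measure.

Stone [11] proved that (2) gives consistency in $\mathbb R^d$. In metric spaces, Younso [12, Theorems 2 and 3], following Cérou and Guyader [1], assumes that

$$\eta(B_{x,\delta})\to\eta(x)\quad\text{in }\mu\text{-measure as }\delta\to0.\tag{3}$$

He asserts consistency under (2), and strong consistency if also $k/\log n\to\infty$. **Under (3) alone these assertions are false, so they cannot be proved as printed.** Pestov [9], following a remark of Cérou, showed that (3) does not imply consistency. Section 2.3 gives a self-contained example. The corrected hypothesis [7, 9] is

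$$\eta(B_{x,\delta})\to\eta(x)\quad\text{as }\delta\to0,\text{ for }\mu\text{-almost every }x.\tag{4}$$

This correction matches the use made of (3) in [12, equation (8)], where it is applied to radii $a_n(x)\to0$ that depend on $x$. Convergence in measure along all such measurable radii is equivalent to (4). Indeed, suppose that $|\eta(B_{x,\delta})-\eta(x)|$ has upper limit greater than $\epsilon$ on a set of positive measure. On that set, take for $a_n(x)$ the first rational of $(0,1/n)$, in a fixed enumeration, at which it exceeds $\epsilon$. One exists by right continuity in $\delta$, and convergence in measure fails along these radii. The converse is immediate.

The simplest earlier proof of both conclusions under (4) that we know is that of Chaudhuri and Dasgupta [2, Theorem 2]. It attaches auxiliary uniform variables to the data and identifies the conditional law of the first $k$ neighbors given the next one. It then bounds the random radius and the vote separately, and takes a limit of "effective boundaries". The proof below needs no auxiliary variables, conditional law, random radius or boundary sets. Its only probabilistic tool is Chernoff's bound.

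Our starting point is the comparison of the $k$ neighbors with a ball of mass $k/n$. This idea is due to Devroye and Györfi [4] and Zhao [13]; see [6, Theorem 11.1]. There, and in [5, 8], it is combined with covering lemmas and a concentration inequality for the integrated error, and ties are excluded or randomized. The comparison is also attempted in [12, inequality (14)], but with a ball of mass at least $\sqrt{k/n}$, for which it is not valid. Balls containing a fraction of their boundary sphere appear, through randomization, in [2, 5]. The passage from pointwise to integrated convergence is classical; see [3]. What we add is to cut the sphere by the sample index and to count the two labels separately. The resulting inequality holds at every point and for every distribution.

## 2. Main results

We first define the mean of $\eta$ over a ball of mass exactly $p$. For $x\in\mathscr F$ and $0<p<1$, let

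$$r=\min\{\delta\ge0:\mu(B_{x,\delta})\ge p\},\qquad U=\{y:\rho(x,y)<r\},\qquad S=\{y:\rho(x,y)=r\}.$$

Since $\mu(U)\le p\le\mu(U)+\mu(S)$, there is a least $\theta\in[0,1]$ with $\mu(U)+\theta\mu(S)=p$. Set

$$m_p(x)=\frac1p\left(\int_U\eta\,d\mu+\theta\int_S\eta\,d\mu\right)\in[0,1].$$

The radius $r$ is 1-Lipschitz in $x$, so $m_p$ is measurable by Fubini's theorem. Both theorems rest on the following lemma.

**Lemma 1.** *For all $x\in\mathscr F$, $1\le k<n$ and $0<\epsilon\le1$,*

$$\mathbb P\left\{|\eta_n(x)-m_{k/n}(x)|>\epsilon+1/k\right\}\le4e^{-k\epsilon^2/4}.$$

**Proof.** Take $p=k/n$, write $m=m_p(x)$, and put

$$J=\{i\le n: X_i\in U\}\cup\{i\le\theta n: X_i\in S\}.$$

Let $N_1$ and $N_0$ count the indices $i\in J$ with $Y_i=1$ and $Y_i=0$, respectively. Both $I$ and $J$ are initial segments of the ranking, so one contains the other. If $J\subset I$, then $N_1\le k\eta_n(x)\le k-N_0$. If $I\subset J$, both inequalities are reversed. In either case,

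$$k\eta_n(x)\ \text{ lies between }\ N_1\ \text{ and }\ k-N_0.\tag{5}$$

Since $U$, $S$ and $\theta$ are not random, each of $N_0,N_1$ is a sum of independent Bernoulli variables. Moreover,

$$\mathbb EN_1=n\int_U\eta\,d\mu+\lfloor\theta n\rfloor\int_S\eta\,d\mu\in[km-1,\,km].$$

Replacing $\eta$ by $1-\eta$ gives $\mathbb EN_0\in[k-km-1,\,k-km]$.

For either count $N$ and $|\lambda|\le1$, we have $\mathbb Ee^{\lambda(N-\mathbb EN)}\le e^{(e^\lambda-1-\lambda)\mathbb EN}\le e^{\lambda^2k}$. Markov's inequality with $\lambda=\pm\epsilon/2$ gives Chernoff's bound

$$\mathbb P\{|N-\mathbb EN|>\epsilon k\}\le2e^{-k\epsilon^2/4}.$$

Thus, outside an event of probability at most $4e^{-k\epsilon^2/4}$, both $N_1$ and $k-N_0$ are within $\epsilon k+1$ of $km$. By (5), so is $k\eta_n(x)$. □

### 2.1. Consistency of the classifier

**Theorem 2.** *Assume (2). The $k$-NN classifier is consistent under (4), and more generally whenever*

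$$\int|m_{k/n}-\eta|\,d\mu\to0.\tag{6}$$

*Condition (6) is necessary and sufficient for $\mathbb E\int|\eta_n-\eta|\,d\mu\to0$.*

As the functions are bounded, (6) is convergence in measure, like (3). The difference is that the balls have a common mass instead of a common radius.

**Proof.** We first check that (4) implies (6). Fix $\epsilon>0$ and a point $x$ where the limit (4) holds. There is $\delta>0$ such that

$$\left|\int_B(\eta-\eta(x))\,d\mu\right|\le\epsilon\mu(B)$$

for every closed ball $B$ with center $x$ and radius in $(0,\delta]$. By monotone limits, this also holds for the corresponding open balls and for radius zero. If $p\le\mu(B_{x,\delta})$, then $r\le\delta$. Combining the bounds for $U$ and $U\cup S$ with weights $1-\theta$ and $\theta$ then gives $|m_p(x)-\eta(x)|\le\epsilon$. So $m_p\to\eta$ almost everywhere as $p\to0$, and (6) follows by dominated convergence.

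Now fix $0<\epsilon\le1$ and let $Z_n=\mu\{x:|\eta_n(x)-m_{k/n}(x)|>\epsilon+1/k\}$. By Lemma 1 and Fubini's theorem,

$$\Delta_n:=\int|\eta_n-m_{k/n}|\,d\mu\le\epsilon+\frac1k+Z_n,\qquad \mathbb EZ_n\le4e^{-k\epsilon^2/4}.\tag{7}$$

Hence $\mathbb E\Delta_n\to0$ for every distribution, and the triangle inequality gives the last assertion of the theorem.

Finally, wherever $g_n\ne g^*$, the number $1/2$ lies between $\eta_n$ and $\eta$. This gives the usual bound

$$0\le L_n-L^*=\int_{\{g_n\ne g^*\}}|2\eta-1|\,d\mu\le2\Delta_n+2\int|m_{k/n}-\eta|\,d\mu.\tag{8}$$

Taking expectations proves consistency under (6). □

### 2.2. Strong consistency of the classifier

**Theorem 3.** *Assume (2) and $k/\log n\to\infty$. The $k$-NN classifier is strongly consistent under (4), and more generally under (6).*

**Proof.** By (7), $\mathbb E\sum_nZ_n<\infty$, so $Z_n\to0$ and $\limsup\Delta_n\le\epsilon$ almost surely. Taking $\epsilon=1,1/2,1/3,\dots$ gives $\Delta_n\to0$ almost surely. Now apply (8). □

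### 2.3. Inconsistency under the printed condition

This subsection is not used in the proofs above. It shows why the hypothesis of [12] has to be corrected.

**Proposition 4.** *For every sequence $k$ satisfying (2), there are a separable metric space of functions and a distribution of $(X,Y)$ satisfying (3) for which $L^*=0$ and $\limsup\mathbb EL_n\ge1/2$. The classifier is then neither consistent nor strongly consistent.*

As in the constructions of Preiss [10] and Pestov [9], we surround a Cantor set by atoms carrying the other label. The metric makes the bad radii differ from place to place, which is the mechanism described in [9, Section 2.3].

**Proof.** *The space.* Put $M_0=1$. Given $M_l$, choose $n_l$, larger than its predecessors, such that

$$p_l:=k(n_l)/n_l\le2^{-l-2}/M_l.$$

Then choose a multiple $M_{l+1}$ of $M_l$ with $M_{l+1}\ge3/p_l$. Let $\mathscr F$ be the set of finite and infinite words, including the empty word, whose $l$-th letter belongs to $\{1,\dots,M_l/M_{l-1}\}$. There are $M_l$ words of length $l$, and $M_l\to\infty$.

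List the finite words as $v_1,v_2,\dots$ in order of nondecreasing length. If $a\ne b$ have longest common prefix $v_i$, set

$$\rho(a,b)=\begin{cases}1/(2i+1)&\text{if }v_i\in\{a,b\},\\ 1/(2i)&\text{otherwise.}\end{cases}$$

To check the triangle inequality, let $c$ be a third word. If $c$ shares with $a$ a prefix longer than $v_i$, then $\rho(c,b)=\rho(a,b)$, and likewise with $a$ and $b$ exchanged. Otherwise $\rho(a,c)$ and $\rho(c,b)$ are both at least $1/(2i+1)$, so their sum exceeds $\rho(a,b)$. The finite words are dense, and $a\mapsto\rho(a,\cdot)$ identifies $\mathscr F$ isometrically with a set of functions under the uniform distance.

*The distribution.* With probability $1/2$, let $X$ be an infinite word with independent uniform letters, and let $Y=0$. For each $l\ge0$, with probability $2^{-l-2}$, let $X$ be a uniform word of length $l$, and let $Y=1$. Then $\eta$ is the indicator of the finite words, and $L^*=0$. If $v$ has length $l$, the set $C(v)$ of words beginning with $v$ satisfies

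$$\mu(C(v))=\frac{1+2^{-l}}{2M_l}\le\frac1{M_l},\qquad\eta(C(v))\le2^{-l}.$$

Let $x$ be an infinite word, and let $v_i$ and $v_j$ be its prefixes of lengths $l$ and $l+1$. By the definition of $\rho$,

$$B_{x,\delta}=\begin{cases}C(v_j)&\text{if }\ \frac1{2j}\le\delta<\frac1{2i+1},\\[2pt] C(v_j)\cup\{v_i\}&\text{if }\ \frac1{2i+1}\le\delta<\frac1{2i}.\end{cases}\tag{9}$$

*Condition (3) holds.* As $l$ varies, the ranges in (9) cover $(0,1/2)$. Since $j\ge1/(2\delta)$, the relevant $l$ tends to infinity as $\delta\to0$, uniformly in $x$. In the first case of (9), $|\eta(B_{x,\delta})-\eta(x)|\le2^{-l-1}$. In the second case, $i$ is determined by $\delta$ alone, so $x$ is confined to a single set $C(v_i)$, of measure at most $1/M_l$. This proves convergence in measure on the infinite words. Each finite word $x$ is an atom, so there $\eta(B_{x,\delta})\to\eta(x)$ pointwise. Hence (3) holds.

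*The classifier fails.* Take $p=p_l$ and an infinite word $x$, with $v_i,v_j$ as in (9). We have $\mu(C(v_j))\le p/3$ and $\mu(\{v_i\})\ge p$. Therefore $U=C(v_j)$, $S=\{v_i\}$, and

$$m_p(x)\ge\frac{\theta\mu(S)}p=1-\frac{\mu(U)}p\ge\frac23.$$

Once $k(n_l)>12$, Lemma 1 with $\epsilon=1/12$ gives $\mathbb P\{g_{n_l}(x)=0\}\le4e^{-k(n_l)/576}$. The infinite words have label $0$ and total mass $1/2$, so $\liminf_l\mathbb EL_{n_l}\ge1/2$. Strong consistency also fails, since it implies consistency by dominated convergence. □

**Conclusion.** Condition (3) does not imply either conclusion of [12]. Under the corrected condition (4), both follow from the bracketing (5), with the same classifier, tie-breaking rule and conditions on $k$ as in [12]. Atoms and spheres of positive measure are allowed, and the space need not be complete. This covers continuous $\eta$ and, by the Lebesgue–Besicovitch differentiation theorem, every distribution on $\mathbb R^d\times\{0,1\}$. The same proof shows that (6) is the exact condition for the $L^1$ consistency of $\eta_n$.

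## References

[1] F. Cérou, A. Guyader, "Nearest neighbor classification in infinite dimension", *ESAIM, Probab. Stat.* **10** (2006), p. 340-355.

[2] K. Chaudhuri, S. Dasgupta, "Rates of convergence for nearest neighbor classification", 2014, arXiv:1407.0067.

[3] L. Devroye, "On the almost everywhere convergence of nonparametric regression function estimates", *Ann. Stat.* **9** (1981), p. 1310-1319.

[4] L. Devroye, L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

[5] L. Devroye, L. Györfi, A. Krzyżak, G. Lugosi, "On the strong universal consistency of nearest neighbor regression function estimates", *Ann. Stat.* **22** (1994), p. 1371-1385.

[6] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[7] L. Györfi, V. G. Pestov, H. Walk, R. Weiss, "On $k$-nearest-neighbor regression in metric spaces", 2026, arXiv:2610.41896.

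[8] S. Kumari, V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II", arXiv:2305.17282, version of March 2024.

[9] V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III", arXiv:2512.17058, version of June 2026.

[10] D. Preiss, "Invalid Vitali theorems", in *Abstracta. 7th Winter School on Abstract Analysis*, Czechoslovak Academy of Sciences, 1979, p. 58-60.

[11] C. J. Stone, "Consistent nonparametric regression", *Ann. Stat.* **5** (1977), p. 595-620.

[12] A. Younso, "Consistency of the $k$-nearest neighbors rule for functional data", *C. R. Math.* **361** (2023), p. 237-242.

[13] L. C. Zhao, "Exponential bounds of mean error for the nearest neighbor estimates of regression functions", *J. Multivariate Anal.* **21** (1987), p. 168-178.
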